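# On Learning Languages of Small Derivative Width in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We introduce a measure of formal languages called *derivative width*. We prove that every language of width $d$ is learnable from membership and equivalence queries in time polynomial in $d$ and the length of the longest counterexample. This contains the learnability of c-deterministic grammars in 2-standard form and of congruential grammars, and extends it to intersections with arbitrary unambiguous finite automata. The conjectures are polynomial time recognizers, since context-free conjectures can require exponential size.

A second algorithm conjectures only context-free grammars, and learns a proper superclass of the c-deterministic languages in polynomial time.

## 1 Introduction

This paper concerns the exact learning of languages from a minimally adequate teacher. Angluin [2] gave a polynomial time algorithm for regular sets. Yokomori [13] and Shirakawa and Yokomori [12] extended it to c-deterministic grammars, in which a nonterminal is determined by a context that surrounds it. Clark [5] treated congruential grammars, in which a nonterminal is represented by a string that it derives. Ishizaka [9] treated simple deterministic grammars.

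Larger classes are learnable by similar methods in the limit [10, 14], but without a polynomial bound on the total work. Linear algebra gives polynomial algorithms for multiplicity automata [4], and for weighted grammars when the teacher answers queries about trees [8]. Arbitrary context-free grammars are not efficiently learnable under standard cryptographic assumptions [3].

Our main result, Theorem 8, replaces c-determinism by a bound on the dimension of certain vector spaces. It uses queries on strings only, and the degree of its polynomial is an absolute constant. It covers context-free languages that are neither c-deterministic, congruential nor deterministic. Theorem 12 goes beyond c-determinism while keeping the context-free conjectures of [13].

We borrow the use of linear dependence from [4], the tracing of errors from [1, 11, 13], and the combination of strings and contexts as representatives from [14]. The two new devices are a rank test, which limits the errors caused by a wrongly guessed constituent, and a recursion that evaluates spliced sentences using only polynomially many contexts.

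## 2 Preliminaries

The alphabet $\Sigma$ is fixed, and languages do not contain the empty string $\lambda$. Grammars have no $\lambda$-rules, unit rules or useless symbols. The size $|G|$ is the total length of the rules, and $L(A)$ is the language of a nonterminal $A$. A grammar is *binary* if its right-hand sides have length at most two. It is in *2-standard form* if they have the forms $a$, $aB$, $aBC$.

A *context* is a pair $(x,z)$ of strings, and its length is $|xz|$. The *derivative* of $L$ by this context is
$$x\backslash L/z=\{y\in\Sigma^+ : xyz\in L\}.$$
An empty $x$ or $z$ is omitted from the notation. The *distribution* of $y$ is $\{(x,z):xyz\in L\}$. Sets are identified with their characteristic functions, and all linear algebra is over $GF(2)$.

We call $(x,z)$ a *context of $A$* if $S\Rightarrow^*xAz$. A grammar $G$ is

- *c-deterministic* if $x\backslash L(G)/z=L(A)$ for every context $(x,z)$ of every $A$;
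- *harmonic* if, for each $A$, all contexts of $A$ give the same derivative;
- *congruential* if, for each $A$, all strings in $L(A)$ have the same distribution. Several start symbols are allowed here.

*Note.* The definition printed in [13] asks for only one such context per nonterminal. The count of positive counterexamples in its Lemma 6 needs the property for every context. Proposition 13 shows that, under cryptographic assumptions, one context does not suffice.

### 2.1 An Example

The c-deterministic grammar
$$S\to BC,\quad B\to A0,\quad C\to 1A,\quad A\to aAa\mid bAb\mid a\mid b\mid aa\mid bb$$
generates the set $L_0$ of strings $u01v$ in which $u,v\in\{a,b\}^+$ are palindromes. Let $L_1$ be the subset in which $|u|$ and $|v|$ are not both odd. It is the intersection of $L_0$ with a regular set.

**Lemma 1** *The language $L_1$ is not c-deterministic, not congruential and not deterministic context-free.*

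Proof. Let $G$ generate $L_1$, and let $u=a^nbba^n$ with $n$ large. We claim that every derivation tree of $u01u$ has a nonterminal node within each copy of $u$.

Suppose there is none within the first copy. Then the parents of its letters all lie on the path from the root to the letter $0$. Two of these nodes have the same label and begin at different places in the first block $a^n$. Replacing the upper one by the lower one gives a sentence beginning with $a^jbba^n0$, where $j<n$. This is impossible. The second copy is symmetric.

Let such a node have yield $y$, where $u=xyz$. Replacing $y$ by $yzaxy$ turns $u$ into the odd palindrome $uau$. Doing this in one copy keeps the string in $L_1$. If $G$ were c-deterministic, both nodes could therefore derive their replacements, and $G$ would generate $uau01uau\notin L_1$.

Next, a string $y\in\{a,b\}^+$ is determined by its distribution. Indeed, if $y'$ has the same distribution, then $y'a^kba^ky^R$ is a palindrome for all $k$. For $k>|yy'|$ the displayed $b$ must be its centre, so $y'=y$. In a congruential grammar, a nonterminal deriving a string over $\{a,b\}$ thus derives nothing else, and can be replaced by that string. The resulting grammar contradicts the claim.

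Finally, $L_1/01aa$ is the set of nonempty palindromes, which is not deterministic. Deterministic languages are closed under such quotients. □

In $L_1$, the derivative at $B$ depends on the string below $C$. To discover such dependences, a learner has to splice different sentences together, without knowing whether it has cut them at constituents.

### 2.2 Derivative Width

A *bracketing* of $w$ is an ordered full binary tree whose leaves are the letters of $w$. Each node has a yield and a context, and hence a derivative.

A language $L$ has *derivative width* at most $d$, where $d\ge1$, if there are vector spaces $\mathcal U,\mathcal W$ of dimension at most $d$ with the following property. Every $w\in L$ has a bracketing whose nodes are divided into *inner* and *outer* nodes so that:

- **(W1)** Leaves and children of inner nodes are inner. The yield of each inner node other than a leaf has its distribution in $\mathcal U$.
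- **(W2)** The derivative at each outer node lies in $\mathcal W$.
- **(W3)** Suppose a node with derivative $t$ has two outer children, with yields $u$ and $v$. For each $v'\in u\backslash t$, the family $\{y\backslash t:y\in t/v'\}$ spans a space of dimension at most $d$. For each $u'\in t/v$, so does the family $\{t/y:y\in u'\backslash t\}$.

A grammar $G$ is a *frame* for $L$ if $L\subseteq L(G)$ and the following holds: whenever $B$ occurs in a right-hand side with at least two occurrences of nonterminals, every context $(x,z)$ of $B$ satisfies $x\backslash L/z\subseteq L(B)$. The *derivatives of $A$* are the derivatives of $L$ by the contexts of $A$. Note that a c-deterministic grammar is a frame for every subset of its language.

**Lemma 2** *If $L$ has a binary frame whose derivatives span a space of dimension at most $d$, then $L$ has width at most $d$.*

Proof. Use derivation trees as bracketings, with all nodes other than leaves outer. Only (W3) needs proof. It concerns a node with context $(x,z)$ at which a rule $A\to BC$ is applied.

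If $v'\in u\backslash t$, then $v'\in L(C)$, so $(x,v'z)$ is a context of $B$. Hence each $y\in t/v'$ lies in $L(B)$, and $y\backslash t$ is a derivative of $C$. The other half is symmetric. □

Say that $R$ has *dimension* at most $n$ if $R(w)=\alpha M_w\beta$ for vectors $\alpha,\beta$ and a morphism $w\mapsto M_w$ into $n\times n$ matrices. This holds if an unambiguous finite automaton with $n$ states accepts $R$.

**Lemma 3** *If $L$ has width at most $d$ and $R$ has dimension at most $n$, then $L\cap R$ has width at most $dn^2$.*

Proof. Keep the same bracketings. The derivatives of $R$ span a space of dimension at most $n^2$, and so do its distributions. A derivative or distribution for $L\cap R$ is the pointwise product of those for $L$ and $R$. Products from spaces of dimensions $d$ and $n^2$ span a space of dimension at most $dn^2$. This proves (W1) and (W2). It also proves (W3), because the strings $u',v',y$ admitted there for $L\cap R$ are admitted for $L$. □

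## 3 Learning Languages of Small Width

### 3.1 Learning Protocols

Let $L$ be the target, of width at most $d$. The learner does not know $d$. A membership query reveals whether a chosen string belongs to $L$. An equivalence query either confirms a conjecture or returns an arbitrary string on which it is wrong. We write $m$ for the length of the longest counterexample received so far, taken to be at least $2$.

Until Section 3.7, a conjecture is a finite table interpreted by the polynomial time procedure described next.

### 3.2 Producing Conjectures

For a set $X$ of strings or contexts, let $X_\ell$ be the set of its members of length at most $\ell$, and let $[X]$ be the space of formal sums over $X$. Put $\langle(x,z),y\rangle=1$ if $xyz\in L$, and $0$ otherwise. This pairing and concatenation are extended bilinearly.

The learner keeps an integer $r$, finite sets $C,T$ of contexts, finite sets $K\subseteq E$ of nonempty strings, and a finite set $Z$ of strings. At all times $(\lambda,\lambda)\in C$, $\Sigma\subseteq K$, and $Z$ contains the right halves of the members of $C$. The sets $C,K$ provide coordinates, and $T,E$ provide tests.

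We define two partial functions. All choices are made by a fixed rule: candidates are tried in order, and linear systems are solved by Gaussian elimination. A value is undefined only if no candidate works.

**Inner vectors.** For a letter $a$, put $I(a)=a$. For $|y|\ge2$, let $I(y)$ be an element $\xi\in[K_{|y|}]$ such that, for some factorization $y=uv$ with $I(u),I(v)$ defined,
$$\langle c,\xi\rangle=\langle c,I(u)I(v)\rangle\qquad\text{for all }c\in T.\tag{1}$$

**Outer vectors.** The vector $O(x,z,\ell)\in[C_{|xz|}]$ is meant to imitate the context $(x,z)$ on strings of length at most $\ell$. Put $O(\lambda,\lambda,\ell)=(\lambda,\lambda)$. Any other value $t=O(x,z,\ell)$ is obtained by a left step or a right step.

In a *left step*, $x=x_0u$ with $u\ne\lambda$, the vector $p=O(x_0,z,\ell+|u|)$ is defined, and
$$\langle t,e\rangle=\langle p,\bar u e\rangle\qquad\text{for all }e\in E_\ell.\tag{2}$$
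There are two permitted choices of $\bar u$.

- An *inner step* takes $\bar u=I(u)$, if this is defined.
- A *guarded step* takes $\bar u=u$. It requires a *guard* $g\in K_\ell$ with $\langle p,ug\rangle=1$ that passes the following test. Form the matrix with entries $\langle p,ye\rangle$, whose rows are the $y\in E_{|u|}$ with $\langle p,yg\rangle=1$ and whose columns are the $e\in E_\ell$. Its rank must be at most $r$.

A *right step* is the mirror image, with $z=uz_0$.

**The procedure Eval.** The input is a string $s$ with one marked letter. Eval looks for a factorization $s=xuvz$ such that $t=O(x,z,|uv|)$ is defined and one of the following holds.

- The mark lies in $v$, and $I(v)$ is defined. Eval returns $\langle t,uI(v)\rangle$.
- The mark lies in $u$, and $I(u)$ is defined. Eval returns $\langle t,I(u)v\rangle$.

The unmarked one of $u,v$ may be empty. If there is no such factorization, Eval *fails*. By dynamic programming, Eval takes polynomial time given access to $L$. A conjecture has to do without this access.

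**The conjecture.** It consists of the learner's state and a table of the bits $\langle c,uv\rangle$. Here $c\in C\cup T$, and each of $u,v$ is a possibly empty factor of a member of $EZ$ or of the left half of a member of $C$.

A *goal* for an input $w$ is a triple $(x,y,z)$ with $|xyz|\le|w|$, where $x$ is the left half of a member of $C$, $y$ is a nonempty factor of $w$, and $z\in Z\cup EZ$. The conjecture computes a bit $H(x,y,z)$ for each goal, in order of increasing $|y|$. It does so by running Eval on $s=xyz$ with the last letter of $y$ marked.

This run needs outer vectors $O(x_0,z_0,\ell)$ only for factors of $s$ that contain the mark, with $\ell$ the length of the factor. Thus $z_0$ is always a suffix of $z$. The table therefore supplies every number needed, except those of the form
$$\langle t,ue\rangle,\qquad t=O(x_0,z_0,\ell),\quad e\in E,\quad |ue|\le\ell,$$
where $u\ne\lambda$ and $x_0u$ is a prefix of $s$ that extends beyond $x$ but excludes the mark. These are supplied as follows.

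**(a)** If $u$ lies within $y$, use the sum of $H(x',u,ez')$ over the contexts $(x',z')$ occurring in $t$.

**(b)** Otherwise $x_0$ is a prefix of $x$, and $x_0u=xy'$ for a nonempty proper prefix $y'$ of $y$. In this case $t$ and all vectors $O(x_0,z',\ell)$ with $z'\in Z$ can be computed from the table alone. Look for an expression
$$t=\sum_j O(x_0,z_j,\ell),\qquad z_j\in Z_{|z_0|},\tag{3}$$
and use $\sum_jH(x,y',ez_j)$. If there is no such expression, the run is *stuck at* $(x_0,z_0,\ell)$.

Let $H(x,y,z)$ be the value returned, or $0$ if the run fails or is stuck. The conjecture rejects $\lambda$, and accepts a nonempty $w$ exactly when $H(\lambda,w,\lambda)=1$.

Every triple used in (a) or (b) has total length at most $|s|$ and a middle part shorter than $y$. It is therefore an earlier goal, and the conjecture is evaluated in time polynomial in its size and $|w|$. The purpose of (3) is to keep the left half $x$ unchanged, so that the set of goals stays polynomial.

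### 3.3 Diagnosing Conjectures

An *inner fault* is a pair $(c,y)$ such that $I(y)$ is defined and $\langle c,I(y)\rangle\ne\langle c,y\rangle$.

An *outer fault* is a tuple $(x,z,\ell,v)$ with $1\le|v|\le\ell$ such that $O(x,z,\ell)$ is defined and $\langle O(x,z,\ell),v\rangle\ne\langle(x,z),v\rangle$.

Faults are *repaired* with membership queries, as follows.

For an inner fault, $y$ is not a letter. Let $y=uv$ be the factorization used in (1), and let $c=(x,z)$. Two neighbours differ in the list
$$\langle c,I(y)\rangle,\quad\langle c,I(u)I(v)\rangle,\quad\langle c,I(u)v\rangle,\quad\langle c,uv\rangle.$$

- If the first two differ, add $c$ to $T$. This is a *$T$-update*.
- Otherwise, if the middle two differ, then $((xk,z),v)$ is an inner fault for some $k$ occurring in $I(u)$. Repair it.
- Otherwise repair the inner fault $((x,vz),u)$.

Along this recursion $|y|$ decreases and $|c|+|y|$ does not increase.

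For an outer fault, $(x,z)\ne(\lambda,\lambda)$. By symmetry, suppose $t=O(x,z,\ell)$ came from a left step, with the notation of (2). Two neighbours differ in the list
$$\langle t,v\rangle,\quad\langle p,\bar uv\rangle,\quad\langle p,uv\rangle,\quad\langle(x_0,z),uv\rangle.$$

- If the first two differ, add $u$ and $v$ to $E$. This is an *$E$-update*.
- Otherwise, if the middle two differ, then $\bar u=I(u)$, and $((x',vz'),u)$ is an inner fault for some $(x',z')$ occurring in $p$. Repair it.
- Otherwise repair the outer fault $(x_0,z,\ell+|u|,uv)$.

Along the last recursion $|xz|$ decreases and $|xz|+\ell$ is constant. Thus every repair ends in one update.

Finally, we define the *audit* of a string $s$. Let $F$ consist of $E$ and all factors of $s$, including $\lambda$. The audit checks the following for faults:

- all pairs $((x,uz),y)$ and $((xu,z),y)$, where $(x,z)\in C\cup T$, $u\in F$, and $y$ is a nonempty factor of $s$;
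- all tuples $(x,z,|y|,v)$, where $s=xyz$, $v\in FF$ and $1\le|v|\le|y|$.

**Lemma 4** *Suppose the audit of $s$ finds no fault. Then any value returned by Eval on $s$ is correct. If $s\in L$, $r\ge d$ and Eval fails, then a bracketing of $s$ satisfying (W1)–(W3) contains one of the following:*

- *(N1) an inner node whose yield $y$ has a distribution outside the span of the distributions of $K_{|y|}$;*
- *(N2) an outer node whose context $c$ gives a derivative outside the span of the derivatives by $C_{|c|}$;*
- *(N3) an outer node with yield $y$ whose derivative is disjoint from $K_{|y|}$.*

Proof. The audit gives $\langle t,uI(v)\rangle=\langle t,uv\rangle=\langle(x,z),uv\rangle$, and likewise for $\langle t,I(u)v\rangle$. This proves the first assertion. For the second, assume that there is no node of the three kinds. We show that Eval does not fail.

First, $I$ is defined at every inner node, by induction from the leaves. If the children have yields $u,v$, the audit gives, for $c\in T$,
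$$\langle c,I(u)I(v)\rangle=\langle c,uI(v)\rangle=\langle c,uv\rangle.$$
Since (N1) does not occur, (1) has a solution.

Next, $O(x,z,|v|)$ is defined at every outer node with context $(x,z)$ and yield $v$, by induction from the root. By symmetry, let the node be a right child whose sibling has yield $u$. Write $x=x_0u$ and $p=O(x_0,z,|uv|)$. By the audit, $p$ agrees with $(x_0,z)$ on all nonempty strings of $FF$ of length at most $|uv|$.

If the sibling is inner, take an inner step. The audit gives $\langle p,I(u)e\rangle=\langle p,ue\rangle$ for all $e\in E$.

If the sibling is outer, then, since (N3) does not occur, some $g\in K_{|v|}$ satisfies $x_0ugz\in L$. Hence $\langle p,ug\rangle=1$. Put $\tau=x_0\backslash L/z$. The rows of the test matrix are restrictions of derivatives $y\backslash\tau$ with $y\in\tau/g$. By (W3) its rank is at most $d\le r$, so a guarded step is permitted.

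In both cases the right side of (2) equals $\langle(x,z),e\rangle$. Since (N2) does not occur, (2) has a solution.

Now take the highest inner node containing the mark. It is either the root or a child of an outer node. In both cases it gives a factorization that Eval can use. □

### 3.4 Learning Algorithm

A goal $(x,y,z)$ is *wrong* if $H(x,y,z)\ne\langle(x,z),y\rangle$.

**[Algorithm A]**

Set $r=1$, $C=\{(\lambda,\lambda)\}$, $K=E=\Sigma$, $T=\emptyset$ and $Z=\{\lambda\}$.

**Repeat** the following. Fill the table by membership queries and submit the conjecture. If it is confirmed, output it and halt. Otherwise query all goals of the counterexample, and choose a wrong goal $(x,y,z)$ with $|y|$ least. Put $s=xyz$, and perform the first applicable action.

1. If the run for this goal is stuck at $(x_0,z_0,\ell)$, add $z_0$ to $Z$. This is a *$Z$-update*.
2. If a number supplied by (b) in this run differs from $\langle t,ue\rangle$, find an outer fault among the tuples $(x_0,z_j,\ell,ue)$ and repair it.
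3. If the audit of $s$ finds a fault, repair it.
4. Otherwise make an *extension*. Increase $r$ by one. For every factorization $s=x'y'z'$ with $y'\ne\lambda$, add $(x',z')$ to $C$, add $y'$ to $K$ and $E$, and add $z'$ to $Z$.

A wrong goal exists because $(\lambda,w,\lambda)$ is wrong for a counterexample $w$. By minimality, all goals consulted in the chosen run are right. Hence (a) supplies true values, and (b) supplies $\sum_j\langle(x_0,z_j),ue\rangle$. Comparing this with (3) shows that the fault required in action 2 exists.

If neither action 1 nor action 2 applies, the run coincides with that of Eval with access to $L$. If action 4 is reached, Lemma 4 shows that Eval has not returned a wrong value. So at every extension Eval fails, $s\in L$, and the audit finds no fault.

### 3.5 Time Efficiency

All members of $C,K,E,Z$ have length at most $m$. Indeed, $|s|\le m$, and every outer fault considered satisfies $|xz|+\ell\le m$.

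We use the following counting principle. Suppose each event of a sequence carries $j$ lengths, where $j$ is $1$ or $2$. Call a subsequence *rising* if each length is nondecreasing along it. If rising subsequences have at most $B$ terms, then the sequence is finite, since every infinite sequence in $\mathbb N^j$ has an infinite rising subsequence (Dickson's lemma). Moreover, at most $B(m+1)^j$ events have all their lengths at most $m$, since events with equal lengths form a rising subsequence.

**Lemma 5** *The number of extensions is finite and at most $d+3d(m+1)$.*

Proof. After $d$ extensions we have $r\ge d$. Each later extension has a node of kind (N1), (N2) or (N3), whose context and yield are added to $C$ and $K$. Treat the three kinds separately. Attach the length of the context to (N2), and the length of the yield to the others.

Along a rising subsequence of kind (N1), the distributions are linearly independent. They lie in $\mathcal U$, since $\Sigma\subseteq K$ excludes leaves. For (N2), the derivatives are linearly independent in $\mathcal W$. For (N3), each derivative contains its own yield and none of the earlier yields, so again they are independent in $\mathcal W$. Thus each rising subsequence has at most $d$ terms. □

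**Lemma 6** *In a period without extensions there are at most $|K|+|K|^2$ $T$-updates. The number of $E$-updates is finite and bounded by a polynomial in $|C|,|K|,r,m$.*

Proof. At a $T$-update, the element $I(y)+I(u)I(v)$ of $[K\cup KK]$ is annihilated by all old members of $T$ but not by the new one. The dimension of the subspace annihilated by $T$ therefore drops. This proves the first bound.

Put $D=|C|$. Sort the $E$-updates into $2(|K|+1)$ kinds, according to the direction of the offending step and its guard, if any. Attach to each update the lengths $|u|$ and $\ell$. Consider a rising subsequence of one kind, say of left steps, with data $p_j,u_j,t_j,\ell_j,v_j$ for $j=1,\dots,n$.

Let $V_j$ be the set $E_{\ell_j}$ just before the $j$-th update, and put
$$\delta_j(e)=\langle p_j,\bar u_je\rangle+\langle t_j,e\rangle.$$
The sets $V_j$ increase with $j$. The function $\delta_j$ vanishes on $V_j$, while $\delta_j(v_j)=1$ and $v_j\in V_i$ for $i>j$. Hence
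$$\delta_1,\dots,\delta_{i-1}\text{ are linearly independent on }V_i.\tag{4}$$

For inner steps, each $\delta_j$ lies in the span of the functions $e\mapsto\langle c,ke\rangle$ with $c\in C$ and $k\in K\cup\{\lambda\}$. So $n\le D(|K|+1)+1$.

Now suppose the steps have guard $g$. Call $i$ a *pivot* if $p_i\otimes p_i$ is not in the span of the tensors $p_h\otimes p_h$ with $h>i$. (Squaring is used similarly in the rank bound for fooling sets [6].) There are at most $D^2$ pivots, and $n$ is one of them because $p_n\ne0$.

Let $M_h$ be the row space of the test matrix of the $h$-th step. It is a space of functions on $V_h$, of dimension at most $r$. For $j<h$, the string $u_j$ belongs to $E_{|u_h|}$ at that time. Hence the function
$$e\mapsto\langle p_h,u_jg\rangle\langle p_h,u_je\rangle$$
on $V_h$ is either zero or a row of that matrix. In both cases it lies in $M_h$.

Let $j$ be a non-pivot, and let $i$ be the next pivot. Then $p_j\otimes p_j=\sum_h\gamma_h\,p_h\otimes p_h$ for some scalars $\gamma_h$, where $h$ ranges over the pivots $h\ge i$. Since $\langle p_j,u_jg\rangle=1$,
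$$\langle p_j,u_je\rangle=\langle p_j,u_jg\rangle\langle p_j,u_je\rangle=\sum_h\gamma_h\langle p_h,u_jg\rangle\langle p_h,u_je\rangle.$$
After restriction to $V_i$, the function $\delta_j$ therefore lies in the sum of these spaces $M_h$ and the span of the derivatives by $C$. This sum depends only on $i$ and has dimension at most $rD^2+D$.

By (4), at most $rD^2+D$ non-pivots have $i$ as their next pivot. Thus $n\le D^2(rD^2+D+1)$, and the counting principle completes the proof. □

**Lemma 7** *A run of consecutive $Z$-updates is finite and has at most $|C|^2(m+1)^3$ terms.*

Proof. The function $O$ does not depend on $Z$, so it is fixed during the run. It depends on $\ell$ only through $\min(\ell,\mu)$, where $\mu$ is the greatest length in $E$.

Sort the updates by $x_0$ and $\min(\ell,\mu)$. Since $x_0$ is a prefix of a left half of a member of $C$, there are at most $|C|(m+1)^2$ kinds, and they are fixed during the run. Attach the length $|z_0|$. Along a rising subsequence of one kind, the failure of (3) makes the vectors $O(x_0,z_0,\ell)\in[C]$ linearly independent. So such a subsequence has at most $|C|$ terms. □

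**Theorem 8** *For every language $L$ of derivative width at most $d$, Algorithm A halts and outputs a polynomial time recognizer for $L$. At every moment, the time used is bounded by a fixed polynomial in $d$ and $m$.*

Proof. Each counterexample causes one update or one extension. By Lemmas 5–7 there are finitely many of these, so some conjecture is confirmed.

Lemma 5 bounds $r,|C|,|K|$ polynomially in $d$ and $m$. Lemmas 6 and 7 then do the same for the number of rounds and for $|T|,|E|,|Z|$. A context added to $T$ is at most $2m$ longer than the longest member of $C\cup T$, so all stored strings have polynomial length. Filling the table, evaluating the goals, auditing and repairing each take time polynomial in these quantities. □

### 3.6 Implications

**Corollary 9** *Let $G$ be (i) a c-deterministic grammar that is binary or in 2-standard form, (ii) a harmonic linear grammar, or (iii) a congruential grammar. Let $R$ have dimension at most $n$. Then $L(G)\cap R$ is learnable in time polynomial in $|G|,n,m$, with $G$ and $R$ both unknown.*

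Proof. By Lemma 3 and Theorem 8, it suffices to show that $L(G)$ has width at most $|G|$.

(i) Replace each rule $A\to aBC$ by $A\to aD$ and $D\to BC$, with a new $D$. The only derivative of $D$ is $a\backslash L(A)$. The result is a binary frame with at most $|G|$ derivatives, so Lemma 2 applies.

(ii) Bracket each rule by removing its terminals from the ends, one at a time and in a fixed order. Make all nodes other than leaves outer. Each stage of each rule has a single derivative, and (W3) is vacuous.

(iii) Bracket each right-hand side from left to right, and make all nodes inner. Equality of distributions is a congruence, so the strings derived from a given prefix of a right-hand side share one distribution. □

The theorem also allows nonterminals to carry finite attributes, such as agreement features. Call $G'$ a *refinement* of $G$ if some map $\pi$ of nonterminals sends the start symbol of $G'$ to that of $G$, and sends rules to rules.

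**Corollary 10** *Every unambiguous refinement $G'$ of an unambiguous binary c-deterministic grammar $G$ is learnable in time polynomial in $|G'|$ and $m$.*

Proof. The grammar $G$ is a frame for $L(G')$. Let $(x,z)$ be a context of $A$ in $G$, and let $y\in x\backslash L(G')/z$. Then $y\in L(A)$, so the unique $G$-tree of $xyz$ has a node $A$ over $y$. Its $G'$-tree therefore has a node over $y$ with a label in $\pi^{-1}(A)$.

Hence $x\backslash L(G')/z$ is the union of the languages $L(A')$ such that $\pi(A')=A$ and $(x,z)$ is a context of $A'$. The union is disjoint by unambiguity. So all derivatives of the frame lie in the span of the languages $L(A')$, and Lemma 2 applies. □

The next statement, proved by the rectangle method (see [7]), shows that Theorem 8 cannot hold with context-free conjectures.

**Proposition 11** *The language $P_n=\{uv:u,v\in\{0,1\}^n,\ \sum_iu_iv_i\text{ is odd}\}$ has width $O(n^4)$. Every context-free grammar that agrees with it on strings of length $2n$ has size $2^{\Omega(n)}$.*

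Proof. The language is a sum over $GF(2)$ of $n$ languages, each accepted by a deterministic automaton with $O(n)$ states. Since $\Sigma^+$ has width $1$, Lemma 3 gives the first assertion.

For the second, pass to Chomsky normal form, with $N$ nonterminals. A derivation tree of a member of $P_n$ has a node whose yield has length $\ell$, with $n/2<\ell\le n$. Fix its label, its position and $\ell$. The sentences of length $2n$ having such a node form a product $X\times Y$ of yields and contexts.

The partners of the $\ell$ bits in the yield all lie outside it. In each member of $Y$, the vector of these partners is orthogonal to all differences of members of $X$. Hence $|X||Y|\le2^{2n-\ell}$. Since $|P_n|\ge2^{2n-2}$, we obtain $2n^2N\ge2^{n/2-2}$. □

### 3.7 Learning with Context-free Conjectures

Let $G$ be a frame for $L$ with finitely many derivatives, and with right-hand sides of length at most $\rho$. Let $q$ be the number of languages that are intersections of one or more derivatives of a single nonterminal.

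A nonterminal is *variable* if it has two different nonempty derivatives. A node of a derivation tree is *coupled* if at least two of its children are variable. We say that $L$ has *depth* at most $h$ over $G$ if each $w\in L$ has a derivation tree with the following property: at every coupled node all children but one can be flagged, so that no path from the root meets more than $h$ flags. Leaving a longest child unflagged always gives at most $\log_2|w|$ flags on a path.

A c-deterministic grammar has depth $0$, and $q$ is at most its number of nonterminals. The language $L_1$ has depth $1$ over the grammar of Section 2.1. By Lemma 1, the following theorem with $\rho=3$ and $h=1$ properly extends the theorem of [13].

**Theorem 12** *Fix $\rho$ and $h$. Every language of depth at most $h$ over such a frame is learnable with context-free conjectures in time polynomial in $q$ and $m$. With no bound on the depth, it is learnable with context-free conjectures in time $q^{O(1)}m^{O(\log m)}$.*

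Proof. A nonterminal of the conjecture is a finite nonempty set $\Gamma$ of contexts. Its *meaning* $X(\Gamma)$ is the intersection of the derivatives by these contexts, and is decidable by membership queries. For a letter $a$, put $X(a)=\{a\}$. Initially the only nonterminal is the start symbol $\{(\lambda,\lambda)\}$.

A tuple $(v_1,\dots,v_j)$ *refutes* the rule $\Gamma\to\alpha_1\cdots\alpha_j$ if $v_i\in X(\alpha_i)$ for all $i$ but $v_1\cdots v_j\notin X(\Gamma)$. The learner keeps a set $Q$ of tuples, initially empty. It conjectures all non-unit rules with $1\le j\le\rho$ that no member of $Q$ refutes.

A negative counterexample is treated as in [1, 13]. Parse it, and take a lowest node whose yield is outside the meaning of its label. Add the tuple of its children's yields to $Q$. This removes a rule permanently.

For a positive counterexample $w$, we create new nonterminals by labelling occurrences of factors. Label $w$ with the start symbol. If an occurrence labelled $\Gamma$ is split into nonempty pieces $u_1\cdots u_j$, where $2\le j\le\rho$, give $u_i$ the label
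$$\Gamma_i=\{(xu_1\cdots u_{i-1},\ u_{i+1}\cdots u_jz):(x,z)\in\Gamma\}.$$
A piece of length one may instead be left as a terminal.

The resulting rule may also be *strengthened*. Choose an index $i_0$ and flag the other pieces. For each tuple $(v_1,\dots,v_j)\in Q$ that refutes the rule, choose $(x,z)\in\Gamma$ with $xv_1\cdots v_jz\notin L$. Starting from $xu_1\cdots u_jz\in L$, replace the $u_i$ by the $v_i$ one at a time, beginning with $i_0$. At the first replacement that leaves $L$, say of $u_i$, add the context in which it took place to $\Gamma_i$.

This context accepts $u_i$ and rejects $v_i$. The piece is not a terminal, and $i\ne i_0$. So every piece remains in the meaning of its label, and no member of $Q$ refutes the strengthened rule.

Add all labels obtainable with at most $h$ flags along the way. A label is determined by its occurrence and by the at most $h$ strengthenings at which it was flagged. There are thus $m^{O(h+1)}$ labels. Each has at most $1+h|Q|$ contexts, of length at most $(h+1)m$.

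We claim that there are at most $q$ positive counterexamples. Follow a derivation tree of $w$ in $G$ that witnesses the depth, strengthening at its coupled nodes. By induction, a node $A$ receives a label consisting of contexts of $A$. For the added contexts this follows from the frame condition, which gives $v_i\in X(\Gamma_i)\subseteq L(B_i)$ for each nonterminal child $B_i$.

At a node that is not coupled, no tuple refutes the unstrengthened rule. To see this, perform the replacements, beginning with the variable child if there is one. The first replacement of a nonterminal child stays in $L$ by the definition of $\Gamma_i$. By the frame condition, each later one takes place in a context of a nonterminal $B_i$ that is not variable. The derivative there contains $u_i$. It is therefore the only nonempty derivative of $B_i$, namely $X(\Gamma_i)$, and so it contains $v_i$.

The new conjecture thus derives $w$, using labels whose meanings are among the $q$ intersections. The presence of a rule depends only on $Q$ and on the meanings of its symbols. Since the old conjecture did not derive $w$, one of these meanings is new. This proves the claim.

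There are therefore $q\,m^{O(h+1)}$ nonterminals in all. The number of negative counterexamples is at most the number of possible rules over them. This gives the first assertion. For the second, take $h=\lfloor\log_2|w|\rfloor$ for each positive counterexample $w$. □

## 4 Discussions

The algorithm of [13] relies on a single derivative standing for each nonterminal. Theorem 8 allows exponentially many derivatives, provided their span is small. We now return to the note in Section 2.

**Proposition 13** *Consider the grammars in 2-standard form in which each nonterminal $A$ has some context $(x,z)$, with $x\ne\lambda$, such that $x\backslash L(G)/z=L(A)$. If they are learnable in polynomial time, then all context-free grammars are polynomially predictable with membership queries.*

Proof. Any grammar $G$ can be put in 2-standard form with polynomial growth. Take new letters $0,1$ and a key $\kappa\in\{0,1\}^n$. Form $G'$ by adding a start symbol $S'$ that has the rules of $S$. Also add right-linear rules, arranged as a prefix tree, which give $S'\Rightarrow^*\kappa w_AA$ for each old nonterminal $A$ and for $A=S'$. Here the $w_A$ are distinct binary words of equal length.

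Each nonterminal of $G'$ now has a context of the required kind, given by its path in the prefix tree. Moreover, $L(G')$ and $L(G)$ differ only on strings beginning with $\kappa$.

Run the learner with answers from $L(G)$, giving it counterexamples over the old alphabet of length at most $m$. This run does not depend on $\kappa$. Choose $n=O(\log(|G|m))$ so that $2^n$ exceeds twice the learner's time bound for $G'$. If the run exceeded that bound, some $\kappa$ would be a prefix of no membership query made up to then. The run so far would be legal for the corresponding $G'$, a contradiction.

So the learner uses polynomial time and polynomially many counterexamples of length at most $m$. Replacing equivalence queries by random sampling, as in [2], gives a prediction algorithm. □

Angluin and Kharitonov [3] proved that no such prediction algorithm exists if any one of the following is intractable: deciding quadratic residuosity modulo a composite, inverting RSA, or factoring Blum integers.

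Several questions remain open. We do not know whether the quasi-polynomial bound in Theorem 12 can be made polynomial, or whether (W3) can be dropped from Theorem 8. For c-deterministic grammars with other forms of rules of bounded length, we have proved Theorem 12 but no bound on the width. Nor have we bounded the width of the simple deterministic languages of [9].

## References

[1] D. Angluin. *Learning k-bounded context-free grammars.* Research Report 557, Dept. of Computer Science, Yale University, 1987.

[2] D. Angluin. Learning regular sets from queries and counterexamples. *Information and Computation*, 75:87–106, 1987.

[3] D. Angluin and M. Kharitonov. When won't membership queries help? *Journal of Computer and System Sciences*, 50:336–355, 1995.

[4] A. Beimel, F. Bergadano, N. H. Bshouty, E. Kushilevitz and S. Varricchio. Learning functions represented as multiplicity automata. *Journal of the ACM*, 47:506–530, 2000.

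[5] A. Clark. Distributional learning of some context-free languages with a minimally adequate teacher. In *Proceedings of ICGI*, pages 24–37, 2010.

[6] M. Dietzfelbinger, J. Hromkovič and G. Schnitger. A comparison of two lower-bound methods for communication complexity. *Theoretical Computer Science*, 168:39–51, 1996.

[7] Y. Filmus. Lower bounds for context-free grammars. *Information Processing Letters*, 111:895–898, 2011.

[8] D. Fisman, D. Nitay and M. Ziv-Ukelson. Learning of structurally unambiguous probabilistic grammars. arXiv:2203.09441, 2022.

[9] H. Ishizaka. Polynomial time learnability of simple deterministic languages. *Machine Learning*, 5:151–164, 1990.

[10] M. Kanazawa and R. Yoshinaka. Extending distributional learning from positive data and membership queries. In *Proceedings of ICGI*, PMLR 217:8–22, 2023.

[11] E. Shapiro. *Inductive inference of theories from facts.* Research Report 192, Dept. of Computer Science, Yale University, 1981.

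[12] H. Shirakawa and T. Yokomori. Polynomial-time MAT learning of c-deterministic context-free grammars. *Transactions of the Information Processing Society of Japan*, 34:380–390, 1993.

[13] T. Yokomori. On learning a class of context-free languages in polynomial time. *RIMS Kôkyûroku*, 716:60–70, 1990.

[14] R. Yoshinaka. Integration of the dual approaches in the distributional learning of context-free grammars. In *Proceedings of LATA*, 2012.
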